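\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\Sg}{\Sigma_g}
\newcommand{\Sh}{\Sigma_h}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What does an extra feature buy?\\ The accuracy of local minima in double kernel representation learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double kernel representation learning estimates the effects of AI-generated treatments by fitting $k$ treatment features and $k$ user features with alternating kernel ridge regressions. The objective is not convex, and we ask how the statistical error of its local minima depends on $k$. Fix a true rank $r\ge2$ and a penalty $\lambda\gtrsim\sqrt{\log n/n}$, where $n$ is the sample size. We show that the worst squared error of a local minimum, over all bounded kernels, is of order $\lambda+\sqrt\lambda\exp\{-\Theta(\sqrt k)\}$ for every $k\ge r$. Thus fitting the true rank, or any $o(\log^2n)$ features, guarantees the rate $n^{-1/4+o(1)}$ and no better. With order $r\log^2n$ features, every local minimum is global and attains the optimal rate $n^{-1/2}$ up to a logarithm. Under a mild condition on the data, the alternating algorithm converges to such a minimum from a random start. No restricted isometry, incoherence or eigenvalue condition is needed.
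\end{abstract}

\section{Introduction}

Generative models can produce far more variants of a message than an experiment can test one arm at a time. \citet{shi} pool information across variants by \emph{double kernel representation learning} (DKRL). They write the treatment effect as an inner product of $r$ treatment features and $r$ user features, each in a reproducing kernel Hilbert space (RKHS). They fit the features by alternating ridge regressions from a random start.

Their error bound concerns a global minimizer, with finitely many treatments and users. The algorithm, however, can at best be expected to find a local minimizer. On the evidence of simulations, they advise fitting somewhat more features than one believes there are. This raises a question: \emph{what does an extra feature buy statistically?} Once $k\ge r$ the model is correctly specified, so one might expect the answer to be nothing.

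We show that extra features change the rate of convergence, and we determine how many are needed. The contributions are:
\begin{enumerate}
\item A finite-sample error bound for every local minimum, every $k\ge r$ and every pair of bounded kernels. The cost of nonconvexity is at most of order $\sqrt\lambda$ and decays exponentially in $\sqrt{k/r}$. It vanishes once $k\gtrsim r\log^2(1/\lambda)$.
\item A lower bound of the same form for every $r\ge2$. Both the factor $\sqrt\lambda$ and the root-exponential decay are unavoidable.
\item A proof that the algorithm of \citet{shi}, with $O(r\log^2n)$ features, converges to a global minimizer.
\end{enumerate}

\section{Related Work and Background}

\textbf{Kernel matrix factorization.} The DKRL objective is a factored nuclear-norm regression between two Hilbert spaces \citep{abernethy,zhou}. The factored and convex programs have the same value once $k$ reaches the rank of a convex solution. That rank can exceed the true rank even in large samples \citep{bach}.

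\textbf{Landscapes of factored programs.} A rank-deficient second-order point is globally optimal \citep{burer,bmp}. For general measurements, dimension counting forces rank deficiency when $k\gtrsim\sqrt n$, for a generic or randomly perturbed objective \citep{boumal,jang}. Results for smaller $k$ assume good conditioning. \citet{mcrae} bounds the rank of the convex solution under the restricted isometry property (RIP), and asks for such bounds under weaker assumptions. \citet{zhang} and \citet{ouyang} obtain sharp thresholds of the form $k>\frac14(\kappa-1)^2\hat r$, where $\kappa$ is a restricted condition number and $\hat r$ is the rank of the convex solution. \citet{mcraezhang} give sharp recovery guarantees under RIP. Work on matrix completion uses incoherence \citep{ge,yangma}.

In an infinite-dimensional RKHS, $\kappa=\infty$ both in the sample and in the population. To our knowledge, the best previous landscape guarantee in this setting needs order $\sqrt n$ features. We reduce this to $r\log^2n$ and also determine the error below that threshold.

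\textbf{Sylvester equations and rational approximation.} Sylvester equations with a low-rank right-hand side have nearly low-rank solutions; see \citet{bt} and the references there. Our upper bound applies an elementary form of this idea to the first-order conditions of DKRL. Our lower bound uses a Cauchy matrix on exponentially clustered nodes, of the kind used in rational approximation of $|x|$ and $x^\alpha$ \citep{newman,ganelius}.

\textbf{Avoiding saddle points.} Section~\ref{sec:alg} follows the stable-manifold approach of \citet{lee}, its application to alternating minimization by \citet{lzt}, and its extension to noninvertible maps by \citet{cheridito}. Our addition there is to verify the required nondegeneracy for DKRL.

\section{Problem description}

\subsection{Setup}

\paragraph{Notation.} For an operator $X$, we write $X^\top$ for its adjoint and $\sigma_j(X)$ for its $j$th largest singular value. Its operator, Hilbert--Schmidt and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. For a projector $P$, put $P^\perp=I-P$. For functions, $\|\cdot\|_2$ and $\|\cdot\|_n$ are the population and empirical $L_2$ norms. The constants $c,C$ and those in $\lesssim$ are absolute.

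\paragraph{Causal inference problem.} A user with covariates $x$ receives a treatment with embedding $z$. As in \citet{shi}, $y$ denotes the outcome after its conditional mean given $x$ has been removed. The target is $\tau(z,x)=\E(y\mid z,x)$, whose differences in $z$ are the conditional average treatment effects. The kernels $\mathcal K_g,\mathcal K_h$ have separable RKHSs $\mathbb H_g,\mathbb H_h$ and feature maps $\phi,\psi$.

\begin{assumption}\label{as}
The triples $(z_i,x_i,y_i)$, $i\le n$, are i.i.d., and $z$ is independent of $x$. The quantities $\|\phi(z)\|$, $\|\psi(x)\|$ and $|y|$ are at most $1$. Finally,
\[
\tau(z,x)=\sum_{l=1}^r g_l^\star(z)h_l^\star(x),\qquad \sum_{l=1}^r\|g_l^\star\|_{\mathbb H_g}\|h_l^\star\|_{\mathbb H_h}\le1 .
\]
\end{assumption}

Other finite bounds reduce to these by rescaling. Put $f_\Theta(z,x)=\ip{\phi(z)}{\Theta\psi(x)}$. Then $\tau=f_{\Ts}$, where $\Ts$ has rank at most $r$ and $\|\Ts\|_*\le1$. Let $\Sg=\E\,\phi\phi^\top$ and $\Sh=\E\,\psi\psi^\top$.

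\paragraph{The estimator.} Collect $k$ treatment features as the columns of $G:\R^k\to\mathbb H_g$, and $k$ user features as the columns of $H:\R^k\to\mathbb H_h$. DKRL returns $\hat\tau=f_{GH^\top}$ after minimizing
\begin{equation}\label{eq:L}
L(G,H)=\tfrac12\|y-f_{GH^\top}\|_n^2+\tfrac\lambda2\big(\|G\|_F^2+\|H\|_F^2\big).
\end{equation}
Our $\lambda$ is twice the $\lambda_n$ of \citet{shi}. The associated convex program is
\begin{equation}\label{eq:cvx}
\min_\Theta\ \tfrac12\|y-f_\Theta\|_n^2+\lambda\|\Theta\|_* .
\end{equation}
A \emph{second-order point} of $L$ has zero gradient and positive semidefinite Hessian. Every local minimizer is one.

\subsection{Warmup: one true factor can occupy every fitted feature}\label{sec:warm}

Replace the sample average in \eqref{eq:L} by an expectation. Rotate the columns so that $H^\top\Sh H$ is diagonal, with entries $b_l$. At a stationary point, the columns satisfy
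\[
g_l=(b_l\Sg+\lambda I)^{-1}\Sg\,\Ts\Sh h_l .
\]
Each fitted feature is therefore a ridge-smoothed combination of true features, with its own smoothing level $\lambda/b_l$. Different smoothings of one function can be linearly independent.

This happens even at the optimum. Let $D=\mathrm{diag}(p_1,\dots,p_m)$ have distinct positive entries, let $K_{il}=1/(p_i+p_l)$, and put $Z=KD^{1/2}$. Since $DK+KD=\mathbf 1\mathbf 1^\top$, the matrix $\Ts=\lambda(DZ+ZD)Z^\top$ has rank one. Ignoring normalization, take $\Sg=D^{-1}$ and $\Sh=(ZZ^\top)^{-1}$. Then
\begin{equation}\label{eq:warm}
\Theta_0=\lambda ZDZ^\top\succ0,\qquad \Sg(\Ts-\Theta_0)\Sh=\lambda I\in\lambda\,\partial\|\Theta_0\|_* .
\end{equation}
So the population solution of \eqref{eq:cvx} is $\Theta_0$, which has rank $m$. The danger is that copies of a weak factor fill all $k$ columns and keep a stronger factor out.

\section{The accuracy of local minima}

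\subsection{Upper bound}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{as} hold and let $\eta\in(0,1/2]$. With probability at least $1-\eta$, the following hold simultaneously for all $k\ge r$ and all $\lambda$ with $C\sqrt{\log(n/\eta)/n}\le\lambda\le1/2$.
\begin{enumerate}
\item[(a)] Every second-order point of $L$ satisfies
\[
\|\hat\tau-\tau\|_2^2\le5\lambda+Cr^{4/3}\sqrt\lambda\,\exp\big(-c\sqrt{k/r}\big).
\]
\item[(b)] If $k\ge Cr\log^2(1/\lambda)$, then at every second-order point $GH^\top$ solves \eqref{eq:cvx} and $\|\hat\tau-\tau\|_2^2\le5\lambda$. Every solution of \eqref{eq:cvx} has rank less than $Cr\log^2(1/\lambda)$.
\end{enumerate}
\end{theorem}

The bound does not involve the embedding dimensions, the spectra of the kernels or the strength of the weakest factor. Every user may receive a different treatment.

The main difficulty is that the empirical Hessian is not comparable to the population Hessian. The sampling error grows with the RKHS norm of the fit, which at a stationary point could a priori be of order $1/\lambda$. We split this error in two. One part perturbs the penalty and does not depend on the norm. The other perturbs $\tau$ in $L_2$, and we control it using the smoothing structure of Section~\ref{sec:warm}.

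\subsection{Lower bound}

\begin{theorem}\label{thm:low}
Let $k\ge r\ge2$, $n\ge1$ and $0<\lambda\le1/2$. There are kernels and a distribution satisfying Assumption~\ref{as} such that, with probability at least $1-Cn^{-1/3}$, $L$ has a local minimizer with
\[
\|\hat\tau-\tau\|_2^2\ \ge\
\begin{cases}
\max\big\{\lambda,\ r^{-9}\sqrt\lambda\,\exp\big(-C\sqrt{k/r}\big)\big\},&\lambda\ge0.1/\sqrt n,\\[2pt]
1/14,&\lambda<0.1/\sqrt n.
\end{cases}
\]
\end{theorem}

The first case matches Theorem~\ref{thm:up}(a), up to the constant in the exponent and a power of $r$. The second case shows that a much smaller penalty admits no guarantee that is uniform over kernels. The next statement follows directly from the two theorems.

\begin{corollary}\label{cor:rate}
Fix $r\ge2$ and a sequence $k_n\ge r$. Consider the best rate in probability for $\|\hat\tau-\tau\|_2^2$ that a deterministic sequence of penalties in $(0,1/2]$ guarantees over all local minimizers and all models in Assumption~\ref{as}.
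\begin{enumerate}
\item[(a)] If $k_n=o(\log^2n)$, this rate is $n^{-1/4+o(1)}$.
\item[(b)] The rate $n^{-1/2+o(1)}$ requires $k_n\ge cr\log^2n$ for large $n$, and it is attained if $k_n\ge Cr\log^2n$.
\end{enumerate}
\end{corollary}

No estimator beats $n^{-1/2}$ on this class. This is the usual Assouad bound, with $\psi$ constant, $\sqrt n$ orthogonal treatments and effects $\pm cn^{-1/4}$.

\section{Alternating minimization from a random start}\label{sec:alg}

Algorithm~1 of \citet{shi} starts from $H_0=\sum_i\psi(x_i)\omega_i^\top$, with independent nondegenerate Gaussian vectors $\omega_i\in\R^k$. It then repeats
\begin{equation}\label{eq:als}
G_{t+1}=\arg\min_GL(G,H_t),\qquad H_{t+1}=\arg\min_HL(G_{t+1},H).
\end{equation}
We consider exact updates with no stopping rule. Put $\hY=n^{-1}\sum_iy_i\phi(z_i)\psi(x_i)^\top$.

\begin{theorem}\label{thm:alg}
Fix the data, $k$ and $\lambda>0$. Suppose that the rank of $\hY$ equals the smaller of the ranks of the two Gram matrices. Then the iterates \eqref{eq:als} converge, and their limit is almost surely a second-order point of $L$.
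\end{theorem}

The rank condition holds if one Gram matrix is nonsingular and no $y_i$ is zero. An example is a Gaussian kernel on distinct users, with continuous outcomes. When the condition holds almost surely, Theorem~\ref{thm:up} applies to the limit. In particular, take $\lambda=C\sqrt{\log(n/\eta)/n}\le1/2$ and $k\ge Cr\log^2n$. With probability at least $1-\eta$, the algorithm solves \eqref{eq:cvx} and has squared error at most $5\lambda$.

\section{Conclusion}

\textit{Summary.} In DKRL, the number of fitted features governs statistical accuracy even after it exceeds the true rank. In the worst case, the cost of nonconvexity is $\sqrt\lambda\exp\{-\Theta(\sqrt k)\}$ for fixed $r\ge2$. Order $\log^2n$ features are necessary and sufficient to remove it. Section~\ref{sec:warm} also suggests care in interpreting features, since several can be smoothings of a single factor.

\textit{Limitations and future directions.} The constants in the two exponents do not match, and the lower bound leaves $r=1$ open. The hard instance depends on $k$ and $\lambda$. It does not exclude better rates for particular kernels or for data-driven penalties, and we do not claim that a typical initialization reaches its bad minimum. Theorem~\ref{thm:alg} gives no iteration count. Finally, we take the residualized outcome as given and assume that assignment does not depend on covariates.

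\appendix

\section{Stationary points}

\subsection{The sampling event}

Define $\cM$ and $\hM$ on Hilbert--Schmidt operators as the self-adjoint maps with $\ip{\Theta}{\cM\Theta}=\|f_\Theta\|_2^2$ and $\ip{\Theta}{\hM\Theta}=\|f_\Theta\|_n^2$. Independence of $z$ and $x$ gives $\cM^{1/2}\Theta=\Sg^{1/2}\Theta\Sh^{1/2}$.

Let $\delta=C_0\sqrt{\log(n/\eta)/n}$ with $C_0$ large. We assume $\delta\le c_0\lambda$ and $\lambda\le1/2$, where $c_0\le1/200$ is a small absolute constant. The following bounds are standard in kernel regression \citep{rudi}.

\begin{lemma}\label{lem:event}
With probability at least $1-\eta$, we have $\|\hY-\cM\Ts\|_F\le\delta$, $\|\hY-\hM\Ts\|_F\le\delta$, and
\begin{equation}\label{eq:rel}
\big\|(\cM+\gamma)^{-1/2}(\hM-\cM)(\cM+\gamma)^{-1/2}\big\|\le\delta/\sqrt\gamma\quad\text{for all }\gamma\in[\delta^2,1].
\end{equation}
In particular, $\hM\preceq2\cM+\delta^2$ and $\cM\preceq2\hM+4\delta^2$.
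\end{lemma}

\begin{proof}
An average of $n$ independent centered Hilbert-space vectors of norm at most $2$ has norm above $\delta$ with probability at most $2\exp(-n\delta^2/8)$ \citep{pinelis}. This gives the first two bounds.

For \eqref{eq:rel} we use Bernstein's inequality in the following form \citep{minsker}. Let $X_i$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le v$ and $\|\E X_i^2\|\le v$, where $v\ge1$. If $0<t\le1$ and $nt^2\ge4v$, then
\[
\mathbb P\Big\{\Big\|\frac1n\sum_iX_i\Big\|>t\Big\}\le14\Big(1+\frac{\operatorname{tr}\E X_1^2}{v}\Big)\exp\Big(-\frac{3nt^2}{8v}\Big).
\]
Put $\zeta=(\cM+\gamma)^{-1/2}(\phi\psi^\top)$ and $X=\zeta\otimes\zeta-\E\,\zeta\otimes\zeta$. We may take $v=1/\gamma$, and $\operatorname{tr}\E X^2\le\gamma^{-2}$. Take $t=\delta/\sqrt{2\gamma}$ and a union bound over $\gamma=2^i\delta^2\le1$, $i\ge0$. The left side of \eqref{eq:rel} is nonincreasing in $\gamma$, which covers the other values. The last two claims are the cases $\gamma=\delta^2$ and $\gamma=4\delta^2$.
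\end{proof}

We work on this event until the end of the proof of Theorem~\ref{thm:up}.

\subsection{First- and second-order conditions}

Put $\Theta=GH^\top$ and $W=\hY-\hM\Theta$. Stationarity means $WH=\lambda G$ and $W^\top G=\lambda H$. Hence
\[
S:=G^\top G=H^\top H=G^\top WH/\lambda .
\]
The operators $S$ and $\Theta$ have the same nonzero singular values, and $\ip W\Theta=\lambda\|\Theta\|_*$. At a second-order point, the direction $(uw^\top,vw'^\top)$ gives
\begin{equation}\label{eq:so}
2\ip u{Wv}\,w^\top w'\le\lambda\big(\|u\|^2\|w\|^2+\|v\|^2\|w'\|^2\big)+\big\|f_{u(Hw)^\top+(Gw')v^\top}\big\|_n^2 .
\end{equation}
If $S$ is singular, choosing $w=w'$ in its kernel shows $\|W\|\le\lambda$. Together with $\ip W\Theta=\lambda\|\Theta\|_*$, this says that $\Theta$ solves \eqref{eq:cvx}. These facts do not use Lemma~\ref{lem:event}.

Define
\[
F=\cM^{1/2}\Theta,\qquad F^\star=\cM^{1/2}\Ts,\qquad\Delta=F^\star-F,\qquad\beta=\max\{1,\|\Theta\|_F\},
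\]
so that $\|\Delta\|_F=\|\hat\tau-\tau\|_2$.

\begin{lemma}\label{lem:split}
At every stationary point, $\beta\le1/\lambda$, $\|\Delta\|_F\le3$, and
\begin{equation}\label{eq:basic}
\|\hat\tau-\tau\|_n^2+\lambda\|\Theta\|_*\le\|W\|+2\delta\beta .
\end{equation}
Moreover, there are operators $E,N$ with
\begin{equation}\label{eq:split}
W=\Sg^{1/2}(\Delta+E)\Sh^{1/2}+N,\qquad\eps:=\|E\|_F\le2\delta\beta\le1,\qquad\|N\|_F\le\lambda/2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\lambda\|\Theta\|_*=\ip W\Theta\le\|\hat\tau\|_n-\|\hat\tau\|_n^2$. So $\|\hat\tau\|_n\le1$ and $\beta\le1/\lambda$. Pairing $W=\hM(\Ts-\Theta)+(\hY-\hM\Ts)$ with $\Ts-\Theta$ gives \eqref{eq:basic}.

Apply \eqref{eq:rel} with $\gamma=\beta^{-2}$. Since $\delta\beta\le1/2$,
\[
\|(\cM+\gamma)^{1/2}\Theta\|_F^2\le2\big(\|\hat\tau\|_n^2+\gamma\|\Theta\|_F^2\big)\le4 .
\]
Thus $\|\Delta\|_F\le3$, and $E=(\cM+\gamma)^{-1/2}(\cM-\hM)\Theta$ has $\|E\|_F\le2\delta\beta$. The identity in \eqref{eq:split} holds with
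\[
N=\hY-\cM\Ts+\big\{(\cM+\gamma)^{1/2}-\cM^{1/2}\big\}E,
\]
and $\|N\|_F\le\delta+\sqrt\gamma\,\eps\le3\delta$.
\end{proof}

\subsection{Stationary points that use every feature}

In this subsection $(G,H)$ is stationary and $S\succ0$. Put $A=G^\top\Sg G$ and $B=H^\top\Sh H$, so that $A,B\preceq S$. Both are positive definite. Indeed, if $Aw=0$ or $Bw=0$, then \eqref{eq:split} gives $\lambda w^\top Sw=\ip{Gw}{NHw}\le\frac\lambda2w^\top Sw$, so $w=0$.

The maps $U=\Sg^{1/2}GA^{-1/2}$ and $V=\Sh^{1/2}HB^{-1/2}$ are isometries, and $F=UA^{1/2}B^{1/2}V^\top$. Let $P_s$ and $Q_s$ be the spectral projectors of $B$ and $A$, respectively, onto $(s,\infty)$. Define
\[
\Gamma=GB^{1/2},\qquad R=\Ts\Sh^{1/2}V,\qquad M=I-NHS^{-1}G^\top/\lambda .
\]
Then $\|R\|_F\le1$, $\|M-I\|\le1/2$, $FV=\Sg^{1/2}\Gamma$ and $\Delta V=\Sg^{1/2}(R-\Gamma)$. By \eqref{eq:split}, the equation $WH=\lambda G$ becomes
\begin{equation}\label{eq:syl}
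\lambda M\Gamma B^{-1}=\Sg(R-\Gamma)+\Sg^{1/2}EV .
\end{equation}
Each statement below also holds with treatments and users exchanged.

\begin{lemma}\label{lem:ridge}
We can write $\Gamma=\Gamma_1+\Gamma_2$ so that, for every $s>0$,
\[
\|\Gamma_1\|_F\le4,\quad\|\Gamma_1P_s^\perp\|_F\le2s/\lambda,\quad\|\Sg^{1/2}\Gamma_2\|_F\le\eps,\quad\|\Gamma_2B^{-1/2}\|_F\le\eps/\sqrt\lambda .
\]
Moreover,
\begin{equation}\label{eq:res}
\|\Delta VP_s\|_F\le3\sqrt{\lambda/s}+\eps .
\end{equation}
\end{lemma}

\begin{proof}
Since $\ip u{Mu}\ge\|u\|^2/2$, the inverse $J_t=(\Sg+tM)^{-1}$ exists for $t>0$ and has norm at most $2/t$. Also $J_t\Sg=I-tJ_tM$ has norm at most $4$.

Fix an orthonormal eigenbasis of $B$. For a basis vector $w$ with eigenvalue $b$, put $t=\lambda/b$, $\rho=Rw$ and $\xi=EVw$. By \eqref{eq:syl}, $\Gamma w=a_1+a_2$, where
\[
\Gamma_1w:=a_1=J_t\Sg\rho,\qquad\Gamma_2w:=a_2=J_t\Sg^{1/2}\xi .
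\]
We have $\|a_1\|\le\min\{4,2/t\}\|\rho\|$. The vector $\rho-a_1=tJ_tM\rho$ has norm at most $3\|\rho\|$, so
\[
\|\Sg^{1/2}(\rho-a_1)\|^2\le\ip{\rho-a_1}{tM\rho}\le\tfrac92t\|\rho\|^2 .
\]
Pairing $(\Sg+tM)a_2=\Sg^{1/2}\xi$ with $a_2$ gives
\[
\|\Sg^{1/2}a_2\|^2+\tfrac t2\|a_2\|^2\le\|\Sg^{1/2}a_2\|\,\|\xi\| .
\]
Hence $\|\Sg^{1/2}a_2\|\le\|\xi\|$ and $\|a_2\|^2/b\le\|\xi\|^2/\lambda$. Sum the squared bounds over the basis.
\end{proof}

The next lemma controls the part of the sampling error that depends on the fit.

\begin{lemma}\label{lem:prior}
We have $\eps\le\lambda+\sqrt{\lambda\|\Delta\|_F}\le3\sqrt\lambda$ and $\|A\|,\|B\|\le16$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ridge}, $\|GP_s\|_F$ and $\|HQ_s\|_F$ are at most $\omega:=4/\sqrt s+\eps/\sqrt\lambda$. Write
\[
S=Q_sS+Q_s^\perp SP_s+Q_s^\perp SP_s^\perp .
\]
Each of the first two terms has Hilbert--Schmidt norm at most $\omega\|S\|^{1/2}$. For the third, use $\lambda S=A^{1/2}U^\top(\Delta+E)VB^{1/2}+G^\top NH$. This gives
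\[
\|S\|_F\le2\omega\|S\|_F^{1/2}+\frac s\lambda\big(\|\Delta\|_F+\eps\big)+\frac12\|S\|_F .
\]
Therefore $\lambda\|S\|_F\lesssim\lambda/s+\eps^2+s(\|\Delta\|_F+\eps)$. Optimizing over $s$ and using $\eps\le1$, we get
\[
\lambda\|S\|_F\lesssim\sqrt{\lambda\|\Delta\|_F}+\lambda+\eps .
\]
On the other hand, \eqref{eq:split} gives $\eps\le2c_0(\lambda+\lambda\|S\|_F)$. For small enough $c_0$, the first claim follows.

If $w$ is a unit eigenvector of $B$ with eigenvalue $b$, then $\sqrt b\le\|Gw\|\le4/\sqrt b+3$. So $b\le16$.
\end{proof}

\begin{lemma}\label{lem:decay}
For each $s\in(0,1/2]$ there is an integer $j=j(s)\le C_1r\log^2(1/s)$ such that $\sigma_{j+1}(\Gamma_1P_s)\le s$ and
\begin{equation}\label{eq:decay}
\sigma_{j+1}(A^{1/2}),\ \sigma_{j+1}(B^{1/2})\le2\sqrt s+\eps/\sqrt\lambda,\qquad\sigma_{j+1}(F)\le5\sqrt s+\eps .
\end{equation}
In addition, $\sigma_{2r+1}(F)\le7\lambda^{1/3}+2\eps$.
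\end{lemma}

\begin{proof}
On the range of $P_s$, the values $t=\lambda/b$ lie in $[\lambda/16,\lambda/s]$. Cover this range by $O(\log(1/s))$ intervals $[t_0,7t_0/6]$. On one such interval,
\[
J_t=\sum_{q\ge0}\{(t_0-t)J_{t_0}M\}^qJ_{t_0},\qquad\|(t_0-t)J_{t_0}M\|\le1/2 .
\]
Keep the first $p=\lceil\log_2(8/s)\rceil$ terms. Then $J_t\Sg\rho$ is within $s\|\rho\|$ of the sum of the ranges of $(J_{t_0}M)^qJ_{t_0}\Sg\Ts$, $q<p$. This space has dimension at most $rp$. Let $j$ be $rp$ times the number of intervals. As $\|R\|_F\le1$, the first claim follows.

Since $B\preceq G^\top G$ and $GP_s=\Gamma_1P_sB^{-1/2}+\Gamma_2B^{-1/2}P_s$,
\[
\sigma_{j+1}(B^{1/2})\le\sqrt s+\sigma_{j+1}(GP_s)\le2\sqrt s+\eps/\sqrt\lambda .
\]
The bound for $A$ is symmetric. Next,
\[
FV=\Sg^{1/2}\Gamma_1P_s+\Sg^{1/2}\Gamma_2P_s+UA^{1/2}B^{1/2}P_s^\perp,
\]
so $\sigma_{j+1}(F)\le s+\eps+4\sqrt s$.

For the last claim, put $X=A^{1/2}B^{1/2}=U^\top(F^\star-\Delta)V$. For any $s>0$, write $X=XP_s+Q_sXP_s^\perp+Q_s^\perp XP_s^\perp$. By \eqref{eq:res} and its symmetric version, each of the first two terms is within $3\sqrt{\lambda/s}+\eps$ of a matrix of rank at most $r$. The third has norm at most $s$. Take $s=\lambda^{1/3}$.
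\end{proof}

\begin{lemma}\label{lem:second}
Suppose that $(G,H)$ is also a second-order point. For $t>0$ and integers $0\le i<k/2$, put
\[
\Xi_i(t)=t+\sqrt t\,\big\{\sigma_{i+1}(A^{1/2})+\sigma_{i+1}(B^{1/2})\big\}+\sigma_{k-2i}(F).
\]
Then $\|W\|\le4\,\Xi_i(\lambda)$, and for every $\theta\in(0,1]$,
\begin{equation}\label{eq:op}
\|\Delta\|\le10\sqrt\theta+3\eps+5\,\Xi_i(\lambda/\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\lambda/\theta$. Take $u,v$ with $\|u\|^2,\|v\|^2\le1/\theta$ and $\|\Sg^{1/2}u\|,\|\Sh^{1/2}v\|\le1$. Since $\hM\preceq2\cM+\delta^2$ and $\delta^2\|S\|\le\lambda$, we have $\|f_{u(Hw)^\top}\|_n^2\le2w^\top Bw+t\|w\|^2$, and similarly for $(Gw')v^\top$. So \eqref{eq:so} yields
\[
2\ip u{Wv}\,w^\top w'\le4\big\{w^\top(t+B)w+w'^\top(t+A)w'\big\}.
\]
Maximize $w^\top w'$ with both quadratic forms equal to $1$. This gives
\[
\ip u{Wv}\le4\,\sigma_k\big((t+A)^{1/2}(t+B)^{1/2}\big).
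\]
The matrix on the right has the same nonzero singular values as
\[
\begin{pmatrix}\sqrt t\,I\\A^{1/2}\end{pmatrix}\begin{pmatrix}\sqrt t\,I&B^{1/2}\end{pmatrix}
=\begin{pmatrix}tI&\sqrt t\,B^{1/2}\\\sqrt t\,A^{1/2}&A^{1/2}B^{1/2}\end{pmatrix}.
\]
Weyl's inequality for the sum of the four blocks gives $\ip u{Wv}\le4\,\Xi_i(t)$. The case $\theta=1$ is the first claim.

Let $\Pi_g,\Pi_h$ be the spectral projectors of $\Sg,\Sh$ onto $[\theta,1]$. For unit vectors $u',v'$ in their ranges, we may take $u=\Sg^{-1/2}u'$ and $v=\Sh^{-1/2}v'$. By \eqref{eq:split},
\[
\|\Pi_g\Delta\Pi_h\|\le4\,\Xi_i(t)+\eps+t .
\]
Also $\|\Pi_g^\perp F^\star\|\le\sqrt\theta$, and Lemma~\ref{lem:ridge} gives $\|\Pi_g^\perp F\|=\|\Pi_g^\perp\Sg^{1/2}\Gamma\|\le4\sqrt\theta+\eps$. Hence $\|\Pi_g^\perp\Delta\|\le5\sqrt\theta+\eps$. The same bound holds for $\|\Delta\Pi_h^\perp\|$. Adding the three bounds proves \eqref{eq:op}.
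\end{proof}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:up}}

Let $(G,H)$ be a second-order point.

\textbf{Step 1. An unused feature.} Suppose $S$ is singular. Then $\Theta$ solves \eqref{eq:cvx} and $\|W\|\le\lambda$. By \eqref{eq:basic}, $\beta\le2$ and $\|\hat\tau-\tau\|_n^2\le2\lambda$. Since $\cM\preceq2\hM+4\delta^2$,
\[
\|\hat\tau-\tau\|_2^2\le4\lambda+36\delta^2\le5\lambda .
\]
In the remaining steps, $S\succ0$.

\textbf{Step 2. Few features can be in use.} We show that
\begin{equation}\label{eq:few}
k<C_2r\log^2(1/\lambda).
\end{equation}
Take $s=\lambda^2/100$ and $j=j(s)$. It suffices to rule out $k>3j+r$. In that case, Lemma~\ref{lem:second} and \eqref{eq:decay} give
\[
\|W\|\le4\big(\lambda+4\sqrt{\lambda s}+5\sqrt s+3\eps\big)\le8\lambda+24\delta\beta .
\]
By \eqref{eq:basic}, $\beta\le8+26c_0\beta$. So $\beta\le10$ and $\eps\le\lambda/10$.

Now compare the two sides of \eqref{eq:syl}. The left side is $\lambda MGB^{-1/2}$. Its $k$th singular value is at least $\lambda/2$, because $B\preceq G^\top G$. On the right side, $\Sg R$ has rank at most $r$, and $\Gamma=\Gamma_1P_s+\Gamma_1P_s^\perp+\Gamma_2$. By Lemmas~\ref{lem:ridge} and~\ref{lem:decay}, the $(j+r+1)$th singular value of the right side is at most
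\[
s+2s/\lambda+2\eps<\lambda/2 .
\]
This contradiction proves \eqref{eq:few}.

Steps 1 and 2 give the first claim of (b). A solution of \eqref{eq:cvx} has finite rank by its optimality conditions, since $W$ has finite rank. Its balanced factorization, with $k$ equal to its rank, is a second-order point with $S\succ0$. So \eqref{eq:few} also gives the rank bound.

\textbf{Step 3. A bound for every $k\ge r$.} We show $\|\Delta\|\lesssim\lambda^{1/4}$. Put $\sigma=\sigma_k(F)$.

\textit{Case 1: $\sigma\le12\lambda^{1/4}$.} Apply \eqref{eq:op} with $i=0$ and $\theta=\sqrt\lambda$, and use Lemma~\ref{lem:prior}.

\textit{Case 2: $\sigma>12\lambda^{1/4}$.} Lemma~\ref{lem:prior} gives $A,B\succeq(\sigma^2/16)I\succ9\sqrt\lambda\,I$. By \eqref{eq:res} with $s=9\sqrt\lambda$, both $\|\Delta V\|$ and $\|U^\top\Delta\|$ are at most $4\lambda^{1/4}\le\sigma/3$. Partition operators according to the ranges of $U,V$ and their complements. The $k\times k$ block $F^\star_{11}$ has an inverse of norm at most $3/(2\sigma)$. The other blocks of $F^\star$ equal those of $\Delta$. Since $F^\star$ has rank at most $k$, we must have $\Delta_{22}=\Delta_{21}(F^\star_{11})^{-1}\Delta_{12}$. Hence $\|\Delta\|\le12\lambda^{1/4}$.

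As $\Delta$ has rank at most $2k$, in both cases $\|\Delta\|_F^2\lesssim k\sqrt\lambda$. This proves (a) when $k\le C_3r$, for any fixed $C_3$.

\textbf{Step 4. The gain from extra features.} Let $k>C_3r$, and take
\[
s=\exp\big\{-\sqrt{k/(4C_1r)}\big\},\qquad j=j(s).
\]
For $C_3$ large, $s\le1/2$, $j\le k/4$ and $k-2j\ge2r+1$. Put
\[
\nu=2\sqrt s+\eps/\sqrt\lambda\le5,\qquad\theta=\max\{\lambda^{2/3},\nu\sqrt\lambda/5\}\le1 .
\]
By \eqref{eq:op} with $i=j$ and Lemma~\ref{lem:decay},
\[
\|\Delta\|\lesssim\sqrt\theta+\eps+\lambda/\theta+\nu\sqrt{\lambda/\theta}+\lambda^{1/3}\lesssim\sqrt\theta .
\]
Using Lemma~\ref{lem:prior} to bound $\eps$, we obtain
\[
\|\Delta\|_F^2\lesssim k\theta\lesssim k\Big(\lambda^{2/3}+\sqrt{\lambda s}+\sqrt{\lambda\|\Delta\|_F}\Big).
\]
Young's inequality then gives $\|\Delta\|_F^2\lesssim k^{4/3}\sqrt\lambda\,(\sqrt s+\lambda^{1/6})$. By \eqref{eq:few}, $\lambda\le\exp\{-\sqrt{k/(C_2r)}\}$. Absorbing $(k/r)^{4/3}$ into the exponential proves (a). \qed

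\subsection{Proof of Theorem~\ref{thm:low}}

We first choose nodes for which the example of Section~\ref{sec:warm} has condition numbers $\exp\{O(\sqrt m)\}$.

\begin{lemma}\label{lem:cauchy}
Let $m\ge1$ and $\Lambda=e^{\pi\sqrt m}$. There are $m\times m$ matrices $D$ and $Z$, with $D$ diagonal, such that
\[
I\preceq D\preceq\Lambda^2I,\qquad\|Z\|\le m\Lambda,\qquad\|Z^{-1}\|\le5m,
\]
and $T=(DZ+ZD)Z^\top$ has rank one and $\|T\|_*\le m^2\Lambda^2$.
\end{lemma}

\begin{proof}
Take $p_i=e^{2\pi(\sqrt m-\sqrt i)}$, $D=\mathrm{diag}(p_i)$, $K_{il}=1/(p_i+p_l)$ and $Z=\Lambda KD^{1/2}$. The entries of $Z$ lie in $[0,\Lambda]$. Also $T=\Lambda^2\mathbf 1\mathbf 1^\top DK$, and the entries of $DK$ lie in $[0,1]$. It remains to bound $Z^{-1}$.

The formula for the inverse of a Cauchy matrix gives
\[
(K^{-1})_{il}=\frac{4p_ip_lq_iq_l}{p_i+p_l},\qquad q_i=\prod_{l\ne i}\frac{p_i+p_l}{p_i-p_l}.
\]
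Let $w(u)=\log\coth(\pi|u|)=2\sum_{a\text{ odd}}e^{-2\pi a|u|}/a$. This decreases in $|u|$. Termwise integration gives $\int_\R w=\pi/4$ and $\int_\R|u|w(u)\,du<1/8$. Therefore
\[
\log|q_i|=\sum_{l\ne i}w(\sqrt l-\sqrt i)\le\int_1^mw(\sqrt t-\sqrt i)\,dt\le\int_\R2(\sqrt i+|u|)w(u)\,du\le\frac\pi2\sqrt i+\frac14 .
\]
Equivalently, $|q_i|\le e^{1/4}\Lambda^{1/2}p_i^{-1/4}$. It follows that
\[
|(Z^{-1})_{il}|\le4e^{1/2}\,\frac{p_i^{1/4}p_l^{3/4}}{p_i+p_l}\le3e^{1/2}<5 .\qedhere
\]
\end{proof}

Put
\[
m=\lceil k/(r-1)\rceil\le3k/r,\qquad\Lambda=e^{\pi\sqrt m},\qquad d=k+1,\qquad\Omega=25d^3\Lambda^2 .
\]
Then $\Omega^3\le r^9\exp(C\sqrt{k/r})$. For $\lambda\ge0.1/\sqrt n$, it is therefore enough to obtain squared error at least $\max\{\lambda,\sqrt\lambda\,\Omega^{-3}\}$.

In each example below, we may append a random sign to $z$ and multiply both $\phi(z)$ and $y$ by it. This leaves $L$ and the error unchanged, and it makes $\E(y\mid x)=0$, as for a residualized outcome.

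\textbf{Step 1. Two simple cases.} Suppose $\lambda<0.1/\sqrt n$. Let $z$ be uniform on $\{1,\dots,n\}$, let $\phi(z)=e_z$ and $\psi\equiv1$, and let $y$ be an independent random sign. Then $\tau=0$. At a global minimizer of $L$, the matrix $S$ has rank at most $1<k$, so $\|W\|\le\lambda$. That is,
\[
\sum_z\Big\{\sum_{i:z_i=z}\big(y_i-\hat\tau(z)\big)\Big\}^2\le n^2\lambda^2\le n/100 .
\]
The number of treatments observed exactly once has mean at least $n/e$. Its variance is at most $2n$ by the Efron--Stein inequality. So it is at least $n/3$ with probability $1-O(1/n)$. At most $n/25$ of these treatments have $|\hat\tau(z)|<1/2$. Hence $\|\hat\tau\|_2^2\ge\frac14(\frac13-\frac1{25})>\frac1{14}$.

Now suppose $\lambda\ge0.1/\sqrt n$ and $\lambda\ge\Omega^{-6}$. Take $\phi\equiv1$, $\psi\equiv\sqrt\lambda$, $\Ts=1$ and $y=\tau$. Then zero is a global minimizer, with squared error $\lambda\ge\sqrt\lambda\,\Omega^{-3}$. It remains to treat $0.1/\sqrt n\le\lambda<\Omega^{-6}$, where $\sqrt\lambda\,\Omega^{-3}>\lambda$.

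\textbf{Step 2. The experiment.} Split $k$ into $r-1$ positive parts of size at most $m$. Take direct sums of the matrices from Lemma~\ref{lem:cauchy}, again denoted $D,Z,T$. Then $T$ has rank $r-1$, and
\[
I\preceq D\preceq\Lambda^2I,\qquad\|Z\|\le k\Lambda,\qquad\|Z^{-1}\|\le5k,\qquad\|T\|_*\le k^2\Lambda^2 .
\]
Let $z,x$ be independent and uniform on $\{0,\dots,k\}$. Put $b=\sqrt\lambda\,\Omega^{-2}$. Define features in $\R\oplus\R^k$ by
\begin{align*}
\phi(0)&=(1,0),&\phi(i)&=\big(0,\ \Omega\sqrt{d\lambda}\,D^{-1/2}e_i\big),\\
\psi(0)&=(\sqrt b,0),&\psi(i)&=\big(0,\ \sqrt{d/\Omega}\,Z^{-\top}e_i\big),\qquad1\le i\le k .
\end{align*}
Set $\Ts=\frac12\oplus(T/\Omega)$ and $y=\tau(z,x)$. All features have norm at most $1$, and $\|T/\Omega\|_*\le1/2$. So Assumption~\ref{as} holds.

Let $\hat p_{zx}$ be the empirical cell frequencies. Since $\E\sum_{z,x}(\hat p_{zx}-d^{-2})^2\le1/n$, we have
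\begin{equation}\label{eq:cells}
|d^2\hat p_{zx}-1|\le\alpha:=d^2\Omega^{-4}\le\Omega^{-3}/4\quad\text{for all }z,x,
\end{equation}
except with probability $\Omega^8/n\le\lambda^{-4/3}/n\le22n^{-1/3}$. We work on this event.

\textbf{Step 3. The weak factors occupy all $k$ features.} Consider only the cells with $z,x\ge1$. Their second-moment matrices are
\[
\Sg'=\lambda\Omega^2D^{-1},\qquad\Sh'=\Omega^{-1}(ZZ^\top)^{-1}.
\]
Put $\Theta_0=ZDZ^\top/\Omega\succ0$. As in \eqref{eq:warm}, $\Sg'(T/\Omega-\Theta_0)\Sh'=\lambda I$. So $\Theta_0$ solves the population convex program for this block. It satisfies $\|\Theta_0\|_*\le\|T/\Omega\|_*\le1/2$ and $\sigma_k(\Theta_0)\ge\Omega^{-2}$.

Let $\widehat\Theta_0$ be the empirical solution for the block, which is unique by strong convexity. Let $\cM_0$ and $\hM_0$ be the two Hessians, and put $X=\widehat\Theta_0-\Theta_0$. Monotonicity of the subdifferential gives
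\[
\ip X{\hM_0X}\le\ip X{(\hM_0-\cM_0)(T/\Omega-\Theta_0)} .
\]
By \eqref{eq:cells}, $-\alpha\cM_0\preceq\hM_0-\cM_0\preceq\alpha\cM_0$. Hence $\|\cM_0^{1/2}X\|_F\le2\alpha\|\cM_0^{1/2}(T/\Omega-\Theta_0)\|_F$. The condition number of $\cM_0$ is at most $25k^4\Lambda^4\le\Omega^2$, so $\|X\|_F\le2\alpha\Omega\le\Omega^{-2}/2$. Thus $\sigma_k(\widehat\Theta_0)\ge\Omega^{-2}/2$.

Let $(\bar G,\bar H)$ be a balanced factorization of $\widehat\Theta_0$ with $k$ columns. It globally minimizes the factored objective $L_0$ of the block. Since $\Sh'\succeq25\Omega^{-2}I$, we have $\bar H^\top\Sh'\bar H\succeq12\Omega^{-4}I$.

\textbf{Step 4. The strong factor cannot enter.} Write a general $G$ with first row $u^\top$ and remaining rows $G'$. Write $H$ likewise with $v^\top$ and $H'$. For $H'$ near $\bar H$, we have $H'^\top\Sh'H'\succeq2\Omega^{-4}I$. The cells $(0,x)$ with $x\ge1$ have $\tau=0$, and their contribution to $L$ is at least
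\[
\frac1{4d}\,u^\top H'^\top\Sh'H'u\ge\frac{\|u\|^2}{2d\Omega^4}.
\]
The cells $(z,0)$ with $z\ge1$ contribute a nonnegative amount. The cell $(0,0)$ contributes $\frac12\hat p_{00}b(\frac12-u^\top v)^2$. Therefore
\[
L(G,H)\ge L_0(G',H')+\frac{\hat p_{00}b}8+\Big\{\frac{\|u\|^2}{2d\Omega^4}+\frac\lambda2\|v\|^2-\frac b{d^2}\|u\|\|v\|\Big\},
\]
with equality when $u=v=0$. The expression in braces is nonnegative, because $b^2/d^4\le\lambda/(d\Omega^4)$. So the point $G'=\bar G$, $H'=\bar H$, $u=v=0$ is a local minimizer of $L$. It predicts $0$ in the cell $(0,0)$, where $\tau=\sqrt b/2$. Its squared error is at least $b/(4d^2)\ge\sqrt\lambda\,\Omega^{-3}$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

The columns of the iterates lie in the spans of the observed features, of dimensions $d_g$ and $d_h$. We work in these spans. Orthogonal components only add to the penalty, so a second-order point in the spans is one in the full spaces.

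\textbf{Step 1. Convergence.} We use the following case of Theorem~2.9 of \citet{attouch}. Let $L$ be a polynomial, and let a bounded sequence $w_t$ satisfy, for some $a,a'>0$,
\[
L(w_{t+1})+a\|w_{t+1}-w_t\|^2\le L(w_t),\qquad\|\nabla L(w_{t+1})\|\le a'\|w_{t+1}-w_t\| .
\]
Then $w_t$ converges to a stationary point.

Here $w_t=(G_t,H_t)$ is bounded because $L$ is coercive. The first inequality holds because $L$ is $\lambda$-strongly convex in each block. The second holds because $\nabla_GL(G_{t+1},H_t)=0$, $\nabla_HL(G_{t+1},H_{t+1})=0$, and $\nabla L$ is Lipschitz on bounded sets.

\textbf{Step 2. Preimages of null sets are null.} Let $\mathsf g(H)$ and $\mathsf h(G)$ be the two updates. They are real analytic and vanish at zero. Their derivatives at zero are multiplication by $\hY/\lambda$ and by $\hY^\top/\lambda$.

If $d_h\le d_g$, the rank condition makes the derivative of $\Phi=\mathsf h\circ\mathsf g$ invertible at zero. By analyticity it is invertible almost everywhere. So preimages of null sets under $\Phi$ are null. Also $H_0$ has a density.

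If $d_g<d_h$, the same argument applies to $\mathsf g\circ\mathsf h$. In this case $\mathsf g$ is a submersion almost everywhere, so $G_1$ has a density. The rest of the proof is symmetric, and we give it for the first case.

\textbf{Step 3. Other stationary points attract a null set.} At a stationary point, implicit differentiation gives
\[
\Phi'=L_{HH}^{-1}L_{HG}L_{GG}^{-1}L_{GH},
\]
where the subscripts denote blocks of the Hessian. This map is self-adjoint and positive semidefinite in the inner product defined by $L_{HH}$, which we now use. Suppose the Hessian is not positive semidefinite. By the Schur complement criterion, $\Phi'$ has an eigenvalue above $1$. Let $\mathcal E_+$ be the sum of the corresponding eigenspaces, and let $1+4\epsilon$ be the smallest such eigenvalue.

Choose a closed ball around the point on which $\Phi'$ is within $\epsilon$ of its value at the center. Suppose two points of the ball differ by $w_++w_0\in\mathcal E_+\oplus\mathcal E_+^\perp$, with $\|w_+\|\ge\|w_0\|$. Their images then differ by $w_+'+w_0'$, with
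\[
\|w_+'\|\ge(1+2\epsilon)\|w_+\|\ge\|w_0'\| .
\]
Iterating shows that each translate of $\mathcal E_+$ contains at most one point whose orbit stays in the ball. By Fubini's theorem, the closed set of such points is null.

The interiors of countably many such balls cover all stationary points that are not second-order points. An orbit converging to one of these points eventually stays in one ball. By Step~2, the starting points of such orbits form a null set. \qed

\end{document}
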